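# The Cost of Gradient-Free Sampling from Static and Drifting Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many evaluations of a diffusion model's energy are needed to draw one sample without gradients. The answer is $d$, the dimension, so an entire sample costs about as much as one finite-difference gradient. The upper bound holds for every bounded data distribution, under the usual $L^2$ bound on the score error and with no smoothness assumption. At any fixed level of score error, access to gradients and all higher derivatives saves at most a factor $\log d$. If readings carry i.i.d. noise of scale $\sigma$, with unknown law and possibly no moments, the optimal cost is $\tilde\Theta((1+\sigma^2)d)$. If the target moves by $v$ in total variation per evaluation, the optimal tracking error is $\tilde\Theta(\min\{1,(1+\sigma^2)vd\})$. For a Gaussian target with a moving mean, the critical speed rises from $d^{-1}$ to $\Theta(d^{-1/2})$. Such a target can be sampled while it drifts $\sqrt d$ times too fast for its mode to be located.

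## 1 Introduction

A diffusion sampler normally reads a whole score vector at each step, whereas a simulator, a compiled network or an instrument returns one number. Scheinker (2026) showed that one number per step suffices in principle. His sampler, stochastic bounded extremum seeking (ES), feeds the energy $J$ into the phase of a fast cosine dither. It reproduces Langevin dynamics and the reverse-time SDE as the frequency tends to infinity.

That work raises three quantitative questions. *(i)* What does giving up gradients cost? For smooth energies, the proved cost of ES lies between order $d$ and order $d^4\log^2 d$, and the upper bound is exponential in the time horizon. *(ii)* What do noisy or rounded readings cost? *(iii)* How fast may the target drift, when every evaluation sees a slightly different target?

We answer these questions for the best possible algorithm. Our sampler compares two random perturbations of the current state. From readings $R_1,\dots,R_m$ of their energy difference it forms

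$$\hat\Delta=\frac1k\arg\sum_{i=1}^m e^{\mathrm i kR_i},\qquad A(\hat\Delta)=\exp\big(\mathrm{clip}_{[-1,1]}(\hat\Delta)-1\big),\tag{1}$$

and it accepts the move with probability $A(\hat\Delta)$. As in bounded ES, the energy enters only through a phase, and the size of a proposed move does not depend on it. Our contributions are as follows.

**Theory:** $\tilde O(d)$ evaluations suffice, with polylogarithmic dependence on the accuracy (Theorem 1). In a Gaussian latent space, $d$ can be replaced by the Rényi divergence of the target from the prior.

**Optimality:** The dependence on dimension and on noise cannot be improved, even for exact energies. For models with a fixed score error, the lower bound also holds for samplers that use gradients (Theorem 2).

**Drifting targets:** We determine the minimax tracking error (Theorem 3). When only a linear term of the energy drifts, a multiscale dither tolerates speeds larger by a factor $\sqrt d$, and this is sharp (Theorem 4).

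**Scope of claims.** Theorems 1–3 concern models that expose an energy at every noise level, which is instantiation (II) in Scheinker (2026). Our algorithms differ from ES, and we do not settle the frequency threshold of ES itself. We count evaluations, make no attempt to optimize constants, and report no experiments. Drifting targets are arbitrary but fixed in advance, and the guarantees concern the law of the output at each time.

## 2 Background

### 2.1 Diffusion models

Let $\gamma$ be the standard Gaussian on $\mathbb R^d$, and let $X_0\sim p$ and $Z\sim\gamma$ be independent. For $u\in(0,1]$ put

$$X_u=\sqrt{1-u}\,X_0+\sqrt u\,Z,$$

with density $p_u$, and let $f_u=p_u/\gamma$. The goal is to sample the early-stopped law $p_\delta$.

These laws are the marginals of an Ornstein–Uhlenbeck process, which is reversible for $\gamma$. For $u'<u$ and $h=(u-u')/(1-u')$, Bayes' rule gives the reverse kernel

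$$P(x,dy)=W(x,y)\,Q(x,dy),\qquad Q(x,\cdot)=\mathcal N(\sqrt{1-h}\,x,\;hI),\qquad W=\frac{f_{u'}(y)}{f_u(x)}.\tag{2}$$

With $L^2$-accurate scores, $\tilde O(d)$ score evaluations suffice (Benton et al., 2024; Chen et al., 2026), and $\tilde\Omega(\sqrt d)$ are necessary (Xun and Price, 2026). Wang and Zhang (2026) found the minimax count $\tilde\Theta(\sqrt d+d\,\mathcal E^2/\varepsilon^2)$ for score error $\mathcal E\le c\varepsilon$ and KL error $\varepsilon^2$. Simulating those scores by finite differences costs between $d^{3/2}$ and $d^2$ energy values and needs essentially exact readings.

### 2.2 Sampling from values

Huang et al. (2024) and Wainwright (2025) use log-density values in addition to scores. Zhu et al. (2026) recover the guidance drift, in the small-step limit, by selecting between two symmetric queries. Globally Lipschitz tilts of a Gaussian can be sampled from values at dimension-free cost (Gopi, Lee and Liu, 2022, for convex tilts; arXiv:2612.35381, for exact sampling). We use the same principle of short Gaussian steps. Our energies have no suitable global Lipschitz bound, however, and the model is accurate only on average.

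Our treatment of noise follows the pseudo-marginal principle (Andrieu and Roberts, 2009). Narayanan and Rakhlin (2017) track slowly varying log-concave laws with a random walk. Theorem 4 uses the telescoping idea of multilevel Monte Carlo (Giles, 2008).

## 3 Gradient-Free Sampling at Optimal Cost

### 3.1 Setup and main result

Throughout, $c$ and $C$ are positive absolute constants, and tildes hide logarithmic factors.

**Assumption 1 (Data).** For some $D\ge1$, either

- (a) $D\ge d$ and $\int e^{|x|^2/4}\,dp\le e^D$, or
- (b) $\int (dp/d\gamma)^2\,d\gamma\le e^D$.

Fix $\delta,\varepsilon\in(0,\frac12]$ and a large absolute constant $C_0$. Set

$$S=\log\frac1\delta,\qquad \ell=C_0\log\frac{2DS}{\varepsilon},\qquad n=\lceil10^4\,\ell(D+\ell)S\rceil,$$

$$u_j=\delta^{j/n},\qquad h_j=\frac{u_{j-1}-u_j}{1-u_j}.$$

**Assumption 2 (Model).** For $1\le j\le n$ we have $J(\cdot,u_j)=-\log p_{u_j}+\varphi_j+\rho_j$, where $\varphi_j$ is locally Lipschitz and $\rho_j$ is measurable. The model error is

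$$\mathcal E^2=\sum_j\mathcal E_j^2,\qquad \mathcal E_j^2=\mathbb E_{p_{u_j}}\big[h_j|\nabla\varphi_j|^2+\min(1,\rho_j^2)\big].$$

When $\rho_j=0$, this is the excess score-matching loss with likelihood weighting. Unknown normalizing constants are absorbed in $\varphi_j$ at no cost.

**Assumption 3 (Readings).** An evaluation returns $J(x,u)+\chi$. The errors are i.i.d., with an unknown law for which two independent copies satisfy $\mathbb P(|\chi-\chi'|\le\sigma)\ge0.9$.

**Theorem 1 (Gradient-free diffusion sampling).** *Under Assumptions 1–3, the output $X$ of Algorithm 1 satisfies*

$$\mathrm{KL}\big(p_\delta\,\|\,\mathrm{Law}(X)\big)\le\varepsilon^2+C\mathcal E^2 .$$

*With probability at least $1-e^{-n/4}$, the number of evaluations is at most $C\ell(D+\ell)S$ for noiseless readings, and at most $C(1+\sigma^2)\ell^2(D+\ell)S$ in general.*

The proof is in Appendix A. Its main steps are (i) a moment bound for $W$ that holds for all admissible data, (ii) removal of the noise through the phase, and (iii) a change of measure that converts score error into error of energy differences.

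### 3.2 The finite-step algorithm

Take $k=1/(1+\sigma)$, $m=\lceil288\,\ell/k^2\rceil$ and $L=\lceil8\ell\rceil$. For noiseless readings take $k=m=1$.

**Algorithm 1.** Draw $x\sim\gamma$. For $j=1,\dots,n$:

1. Draw an anchor $y_0\sim\mathcal N(\sqrt{1-h_j}\,x,\;h_jI)$.
2. Draw $y$ independently from the same law. Read $J(y_0,u_j)$ and $J(y,u_j)$ afresh, $m$ times each, and set
$$R_i=\tfrac12(|y|^2-|y_0|^2)+(i\text{th reading at }y_0)-(i\text{th reading at }y).$$
3. With probability $A(\hat\Delta)$ from (1), set $x\leftarrow y$ and pass to the next $j$. Otherwise return to line 2. After $L$ rejections, set $x\leftarrow y_0$ and pass to the next $j$.

Return $x$.

The algorithm never uses more than $N_{\max}=2mLn$ evaluations.

### 3.3 Instantiations

**(I) Energy-parameterized diffusion models.** Every distribution on $[-1,1]^d$ satisfies Assumption 1(a) with $D=d$. The cost is $\tilde O(d)$, however multimodal the data are.

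**(II) Quantized engines.** Rounding errors of size $\eta$ go into $\rho_j$ and add at most $n\eta^2$ to $\mathcal E^2$. Precision $\eta=\varepsilon/\sqrt n$ therefore suffices, although the rounded energy is discontinuous.

**(III) Classifiers in latent space.** Let $p$ be a Gaussian latent prior conditioned on a class of probability $q$. Let $J$ be $|x|^2/2$ minus the logarithm of the noise-conditional class probability. Assumption 1(b) holds with $D=\max\{1,\log(1/q)\}$. The cost is $\tilde O(\log(1/q))$ in every dimension, compared with $1/q$ for rejection from the prior.

### 3.4 Optimality

**Theorem 2 (Lower bounds).** *Let $d\ge d_0$ and $\delta\le\frac12$. Consider any adaptive randomized algorithm that makes at most $N$ queries, at points and noise levels of its choice. In each case below, there is a $p$ satisfying Assumption 1(a) with $D=d$ for which $\mathrm{TV}(\mathrm{Law}(X),p_\delta)\ge\frac14$.*

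- *(a) Queries return $-\log p_u(x)$ exactly, and $N\le cd$.*
- *(b) Queries return $-\log p_u(x)$ plus Gaussian noise of standard deviation $\sigma/3$, and $N\le c\sigma^2dS$.*
- *(c) Queries return the germ of $J(\cdot,u)$ at $x$, hence its value and every derivative that exists, and $N\le c\,\mathcal E_0^2\,dS$. Here $\mathcal E_0\in(0,1]$ is fixed, $d\ge d_0(\mathcal E_0)$, $S\le d$, and $J$ is a model chosen along with $p$ that has $\rho_j=0$ and $\mathcal E\le\mathcal E_0$.*

The noise in (b) satisfies Assumption 3. Part (c) is the analogue of Wang and Zhang's linear bound for conservative models whose values are also exposed. At a small fixed score error, the complexity therefore lies between $c\,dS$ and $C\,dS\log d$, with or without gradients. Gradients do help when the score error is polynomially small.

The proofs are in Appendix B. The use of random codebooks follows Xun and Price (2026).

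### 3.5 How fast can the target drift?

Now each evaluation takes one tick, and the data law at tick $t$ is $p^t$. A tracker must hold an output $X_t$ at every tick.

**Theorem 3 (Speed limit).** *Suppose every $p^t$ satisfies Assumption 1 and $\mathrm{TV}(p^t_\delta,p^{t+1}_\delta)\le v$. Suppose the energies $J_t(\cdot,u)=-\log p^t_u+\mathrm{const}(u)$ are read as in Assumption 3.*

- *(a) Repeated runs of Algorithm 1 achieve $\mathrm{TV}(\mathrm{Law}(X_t),p^t_\delta)\le\varepsilon+CvN_{\max}$ for all $t\ge N_{\max}$.*
- *(b) Let $D=d\ge d_0$ and $v\ge e^{-cd}$. For every tracker and every $t$, some such target and noise law force an error of at least $c\min\{1,\,v(d+\sigma^2dS)\}$ at time $t$.*

The obstruction in (b) is the birth of a new mode. In a streaming linear-Gaussian inverse problem the drift is of another kind, since only a linear term changes:

$$J_t(x)=V(x)-\langle b_t,x\rangle,\qquad |b_{t+1}-b_t|\le v .$$

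We take the static part $V$ to be available offline. The vector $b_t$ is seen only through one noiseless evaluation of $J_t$ per tick.

**Theorem 4 (Sampling outruns estimation).** *Let $V=|x|^2/2$, so that the target is $\mathcal N(b_t,I)$.*

- *(a) There is a tracker with $\mathrm{TV}(\mathrm{Law}(X_t),\mathcal N(b_t,I))\le Cv\sqrt d$ for all $t\ge Cd$.*
- *(b) Let $d\ge d_0$. For every tracker and every $t$, some path satisfies $\mathbb P(|X_t-b_t|\ge vd/5)\ge0.45$. If $v\ge10/\sqrt d$, the total variation error on that path is at least $0.4$.*

Locating the mode to within unit distance thus requires $v\lesssim1/d$, while sampling remains possible up to $v\asymp d^{-1/2}$.

**Corollary 1 (General priors).** *Let $\nabla V$ be Lipschitz, and fix $T>0$ and a starting point. For every $t\ge Cd$, a tracker can output a point within total variation $Cv\sqrt{dT}$ of the time-$T$ state of $d\bar x=-\nabla J_t(\bar x)\,ds+\sqrt2\,dw$, the Langevin diffusion for the current energy.*

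The proofs are in Appendix C. Table 1 collects the bounds for $D=d$.

**Table 1.** Upper and lower bounds.

| Setting | Quantity | Upper | Lower |
|---|---|---|---|
| Exact values | evaluations | $\tilde O(d)$ | $\Omega(d)$ |
| Small fixed score error | evaluations | $O(dS\log d)$ | $\Omega(dS)$, even with gradients |
| Noisy values | evaluations | $\tilde O((1+\sigma^2)d)$ | $\Omega((1+\sigma^2)d)$ |
| General drift | critical speed | $O(1/((1+\sigma^2)d))$ | $\tilde\Omega(1/((1+\sigma^2)d))$ |
| Moving Gaussian | critical speed | $O(d^{-1/2})$ | $\Omega(d^{-1/2})$ |

## A Proof of Theorem 1

### A.1 Notation

Let $r=1-\delta^{1/n}$, so that

$$u_j=(1-r)u_{j-1},\qquad r\le \frac Sn\le\frac{1}{10^4\,\ell(D+\ell)}.$$

Fix a step $j$. Write $u=u_{j-1}$, $u'=u_j$ and $h=h_j$, and use $P,Q,W$ from (2). Expectations are over $x\sim p_u$ and conditionally independent $y,y_0\sim Q(x,\cdot)$. Put $W=W(x,y)$ and $W_0=W(x,y_0)$. By (2),

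$$\mathbb E[W\,g(y)]=\mathbb E_{p_{u'}}g\qquad\text{for } g\ge0.\tag{3}$$

### A.2 Moments of one reverse step

**Lemma 1.** *If $|q|\ge2$ and $q^2r\le\frac18$, then $\mathbb E\,W^q\le e^{14q^2rD}$.*

*Proof.* Given $X_u=x$, standardize the two earlier states:

$$X_{u'}=\sqrt{1-h}\,x+\sqrt h\,\xi,\qquad X_0=\sqrt{1-u}\,x+\sqrt u\,\zeta .$$

The law of $\xi$ given $(x,\zeta)$ is a Gaussian bridge and does not depend on $p$. When $p=\gamma$, the vectors $\xi$ and $\zeta$ are standard Gaussians with squared correlation $(1-u')h/u=r$. Hence, for every $p$,

$$\xi\mid(x,\zeta)\sim\mathcal N\big(\sqrt r\,\zeta,\,(1-r)I\big).$$

Let $W_\zeta$ be the density of this law with respect to $\gamma$, and let $\pi_x$ be the law of $\zeta$ given $x$. As a function of $\xi$, we have $W=\int W_\zeta\,\pi_x(d\zeta)$.

Put $s=r(q-1)$. Then $|s|\le\frac34q^2r\le\frac12$ and $0\le qs\le\frac32q^2r$.

*Case (a).* A Gaussian integral gives

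$$\int W_\zeta^q\,d\gamma=(1-r)^{d(1-q)/2}(1+s)^{-d/2}\exp\frac{qs|\zeta|^2}{2(1+s)}\le e^{\lambda(d+|\zeta|^2)},\qquad\lambda=2q^2r\le\tfrac14 .$$

Since $t\mapsto t^q$ is convex, $\mathbb EW^q\le\mathbb E e^{\lambda(d+|\zeta|^2)}$.

Unconditionally $\zeta=\sqrt u\,X_0-\sqrt{1-u}\,Z$, so $|\zeta|^2\le|X_0|^2+|Z|^2$. This gives $\mathbb Ee^{|\zeta|^2/4}\le e^D2^{d/2}\le e^{3D/2}$. By Jensen's inequality $\mathbb Ee^{\lambda|\zeta|^2}\le e^{6\lambda D}$, and so $\mathbb EW^q\le e^{7\lambda D}$.

*Case (b).* Let $f_0=dp/d\gamma$. Then $\pi_x$ has $\gamma$-density $g(\zeta)=f_0(\sqrt{1-u}\,x+\sqrt u\,\zeta)/f_u(x)$, and

$$W(\xi)=\int g(\sqrt r\,\xi+\sqrt{1-r}\,z)\,\gamma(dz).$$

For any $g\ge0$ and $W$ of this form, Gaussian hypercontractivity gives $\|W\|_q\le\|g\|_{1+s}$ when $q>1$ (Nelson, 1973). Its reverse gives $\|W\|_q\ge\|g\|_{1+s}$ when $q<1$ (Borell, 1982).

Let $M(x)=\int g^2d\gamma\ge1$. By Jensen's inequality under $\pi_x$, the integral $\int g^{1+s}d\gamma$ is at most $M^s$ if $s>0$ and at least $M^s$ if $s<0$. For either sign of $q$, therefore,

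$$\int W^q\,d\gamma\le M^{qs/(1+s)}\le M^{3q^2r}.$$

Finally, Cauchy–Schwarz gives $\mathbb E_{p_u}\sqrt M\le\|f_0\|_{L^2(\gamma)}\le e^{D/2}$. Since $3q^2r\le\frac12$, Jensen's inequality yields $\mathbb EW^q\le e^{3q^2rD}$. ∎

Taking $q=\pm24\ell$ gives $\mathbb EW^q\le e^\ell$. By Markov's inequality, the event

$$G=\{|\log W|\le\tfrac18,\ |\log W_0|\le\tfrac18\}\quad\text{satisfies}\quad\mathbb P(G^c)\le4e^{-2\ell}.\tag{4}$$

### A.3 Noise in the phase

Write $R_i=\Delta+\chi_i'-\chi_i$, where $\Delta$ is the noiseless value. Let $\bar A(\Delta)\in[e^{-2},1]$ be the acceptance probability averaged over the noise, and let $\Phi=\frac1m\sum_ie^{\mathrm ik(\chi_i'-\chi_i)}$.

**Lemma 2.** *With probability at least $1-4e^{-\ell}$, we have $|\Phi|\ge\frac14$ and $|\arg\Phi|\le k/3$. Moreover, there is a $\beta\in[\frac12,2]$, independent of $\Delta$, such that*

$$\log\bar A(\Delta)=\Delta-1+\log\beta+O(e^{-\ell})\qquad\text{for }|\Delta|\le\tfrac12 .$$

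*Proof.* The noiseless case is immediate. Otherwise $\chi'-\chi$ is symmetric, so $\mathbb E\Phi$ is real. Since $k\sigma\le1$, it is at least $0.9\cos1-0.1>\frac13$.

By Hoeffding's inequality, the real and imaginary parts of $\Phi$ are within $k/12$ of their means, except with probability $4e^{-mk^2/288}\le4e^{-\ell}$. This gives the first claim.

On that event, and for $|\Delta|\le\frac12$, we have $\hat\Delta=\Delta+\nu$ with $\nu=k^{-1}\arg\Phi$, and no clipping occurs. Take $\beta$ to be the expectation of $e^\nu$ restricted to the event. ∎

### A.4 Proof of the theorem

**Step 1: the law of one step.** Given $(x,y_0)$, an accepted point has law $\hat P(dy)\propto\bar A(\Delta)\,Q(x,dy)$. Some trial is accepted with probability at least $1-(1-e^{-2})^L\ge1-e^{-\ell}$. The kernel of the algorithm therefore dominates $(1-e^{-\ell})\hat P$, and the cap on trials adds at most $2e^{-\ell}$ to the KL divergence.

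Define

$$\psi=\log\bar A(\Delta)+1-\log\beta-\log W+\log W_0 .$$

Then $\hat P\propto e^\psi P$, so

$$\mathrm{KL}(P\|\hat P)=\log\mathbb E_Pe^\psi-\mathbb E_P\psi\le\mathbb E_P[e^\psi-1-\psi].$$

After averaging over $(x,y_0)$, it remains to bound $\mathbb E I$, where $I=W(e^\psi-1-\psi)\ge0$.

**Step 2: off the good event.** We have $We^\psi\le6W_0$ and $|\psi|\le2+|\log W|+|\log W_0|$. Lemma 1 with $q=\pm4$ gives $\mathbb EI^2\le C$. By (4) and Cauchy–Schwarz, $\mathbb E[I1_{G^c}]\le Ce^{-\ell}$.

**Step 3: on the good event.** Let $\eta=(\varphi_j+\rho_j)(y)-(\varphi_j+\rho_j)(y_0)$, so that

$$\Delta=\log W-\log W_0-\eta.$$

On $G$, if $|\eta|\le\frac14$ then $|\Delta|\le\frac12$, and Lemma 2 gives $\psi=-\eta+O(e^{-\ell})$. In every case $|\psi|\le3$ on $G$. Hence

$$I\le C\big(\min(1,\eta^2)+e^{-\ell}\big)\qquad\text{on }G.$$

On $G$ we also have $W,W_0\ge\frac12$. By (3), the rough part $\rho_j$ contributes at most $C\,\mathbb E_{p_{u'}}\min(1,\rho_j^2)\le C\mathcal E_j^2$.

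**Step 4: from score error to energy differences.** The score error is controlled under $P$, whereas proposals come from $Q$. We bridge the two by lowering the exponent slightly. Put $a=1-1/\ell$.

We use the interpolation of Maurey and Pisier (Pisier, 1986). With $\xi,\xi_0$ the standardized versions of $y,y_0$, set

$$y_\theta=\sqrt{1-h}\,x+\sqrt h\,(\xi\sin\theta+\xi_0\cos\theta),\qquad0\le\theta\le\tfrac\pi2 .$$

Given $x$, each $y_\theta$ has law $Q(x,\cdot)$, and its velocity is an independent $\mathcal N(0,hI)$ vector. Integrating along this path and then applying Hölder's inequality gives

$$\mathbb E|\varphi_j(y)-\varphi_j(y_0)|^{2a}\le C\,\mathbb E\big(h|\nabla\varphi_j(y)|^2\big)^a\le C\big(\mathbb E[Wh|\nabla\varphi_j(y)|^2]\big)^a\big(\mathbb EW^{1-\ell}\big)^{1/\ell}.$$

By (3), the first bracket is at most $\mathcal E_j^2$. By Lemma 1, the last factor is at most $e^{14\ell rD}\le e$. Now use $\min(1,t^2)\le|t|^{2a}$, and $t^a\le e\,(t+e^{-\ell})$ for $t\ge0$. Together with Steps 2 and 3, this proves

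$$\mathbb E_{x\sim p_u}\,\mathrm{KL}\big(P(x,\cdot)\,\big\|\,\text{step } j \text{ from } x\big)\le C(\mathcal E_j^2+e^{-\ell}).\tag{5}$$

Here convexity of KL removes the conditioning on the anchor.

**Step 5: summation and cost.** The initial law $p_1=\gamma$ is exact. The chain rule and data processing give

$$\mathrm{KL}(p_\delta\|\mathrm{Law}(X))\le C\mathcal E^2+Cne^{-\ell}.$$

For $C_0$ large we have $Cne^{-\ell/2}\le\varepsilon$, so the last term is at most $\varepsilon^2$.

Each trial succeeds with conditional probability at least $e^{-2}$. By a Chernoff bound, $15n$ trials suffice with probability at least $1-e^{-n/4}$. Each trial costs $2m$ evaluations. ∎

## B Lower bounds: proof of Theorem 2

The hard laws have the form $p=(1-\mu)\gamma+\mu p^*$, where $p^*$ is random. We prove an error of at least $\mu/2$, and Theorem 2 is the case $\mu=\frac12$. For use in Appendix C, parts (a) and (b) are proved for every $\mu\in[e^{-cd},\frac12]$. In those parts, each query may also see its own prescribed weight in $[0,\mu]$.

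### B.1 Exact values

We use two facts about a uniform point $w$ on a sphere in $\mathbb R^d$.

1. Given any adaptively chosen linear readings of $w$, its component orthogonal to the queried vectors is uniform on a sphere in their orthogonal complement. This follows by induction from rotation invariance. After orthonormalization, the readings therefore have the law of the first coordinates of $w$.
2. Let $\Pi$ project onto a fixed subspace. If its dimension is at most $d/8$, then $|\Pi w|\le|w|/2$ with probability at least $1-e^{-c'd}$. If its dimension is at least $d/2$, then $|\Pi w|\ge|w|/2$ with the same probability bound. Here $c'>0$ is absolute (Dasgupta and Gupta, 2003).

Let $p^*$ be the point mass at a uniform $w$ of norm $2\sqrt d$. Assumption 1(a) holds with $D=d$. A query at $x$ depends on $w$ only through $\langle x,w\rangle$. Set

$$\Gamma=\{x:\langle x,w\rangle>|x||w|/2\}.$$

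Regard the output as one more query. If $N+1\le d/8$, the two facts give $\mathbb P(X\in\Gamma)\le e^{-c'd}$.

On the other hand, $\sqrt{1-\delta}\,w+\sqrt\delta\,Z\in\Gamma$ whenever $|Z|\le1.1\sqrt d$. Thus $p_\delta(\Gamma)\ge0.9\mu$, and some $w$ has error at least $\mu/2$. This proves (a). ∎

### B.2 A codebook with harmonic weights

Let $M=\lceil e^{dS/8}\rceil$ and $H=\sum_{i\le M}1/i$. Put

$$\kappa=\frac\mu H\le\frac{8\mu}{dS}.$$

Draw $w_1,\dots,w_M$ independently from $\gamma$, and let $p^*$ give mass $1/(iH)$ to $w_i$. In the rest of this appendix, $\mathbb E$ includes the average over the codebook. By Markov's inequality, $p^*$ and all its mixtures with $\gamma$ satisfy Assumption 1(a) with $D=d$, with probability at least $1-2^{d/2}e^{-d}$.

Fix $(x,u)$. Then $f:=f_u(x)=1-\mu+\sum_ia_i$, where

$$a_i=\frac\kappa i\,K(w_i),\qquad K(w)=u^{-d/2}e^{(|w|^2-|\zeta|^2)/2},\qquad\zeta=\frac{w-\sqrt{1-u}\,x}{\sqrt u}.$$

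The measure $K(w)\gamma(dw)$ is a probability measure, under which $\zeta\sim\gamma$. The harmonic weights give the key estimate:

$$\sum_i\mathbb P(a_i>z)=\mathbb E\,\#\{i\le M:\ i<\kappa K/z\}\le\kappa/z\qquad(z>0).\tag{6}$$

So although the codebook carries mass $\mu$, at every noise level a blind query sees a large term only with probability of order $\mu/(dS)$.

For a threshold $\tau\le1$, put

$$f^\flat=1-\mu+\sum_i\min(a_i,\tau),\qquad B(x,u)=\mathbb Ef^\flat\in[\tfrac12,1].$$

Integrating (6) gives

$$\operatorname{Var}f^\flat\le\sum_i\mathbb E\min(a_i,\tau)^2\le2\kappa\tau.\tag{7}$$

Let $\Gamma=\{x:\max_ia_i(x,\delta)>1\}$. By (6), a point independent of the codebook lies in $\Gamma$ with probability at most $\kappa$. Call an instance *admissible* if it meets the requirements of the relevant part of Theorem 2.

**Lemma 3.** *Suppose the instance is admissible with probability at least $0.95$, and $\mathbb P(X\in\Gamma)\le0.4\mu$ on average over the codebook. Then some admissible instance has error at least $\mu/2$.*

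*Proof.* At $u=\delta$ and $x=\sqrt{1-\delta}\,w_i+\sqrt\delta\,Z$, both $w_i$ and $\zeta$ are standard Gaussian. So $\log K(w_i)$ has mean $dS/2$ and variance at most $2d$.

For large $d$, every weight $\kappa/i$ is at least $e^{-dS/4}$. Chebyshev's inequality then gives $\mathbb E\,p^*_\delta(\Gamma)\ge0.95$. The expected error, restricted to admissible instances, is at least $\mu(0.95-0.05-0.4)$. ∎

### B.3 Noisy values

Take $\tau=1$. Since $f^\flat,B\ge\frac12$ and $1+2(a-1)\le a^2$,

$$|\log f^\flat-\log B|\le2|f^\flat-B|,\qquad0\le\log f-\log f^\flat\le2\sum_i\log_+a_i .$$

By (6), $\sum_i\mathbb E\log_+a_i\le\kappa$ and $\sum_i\mathbb E(\log_+a_i)^2\le2\kappa$. With independence and (7), we obtain

$$\mathbb E(\log f-\log B)^2\le40\kappa\qquad\text{for every }(x,u).$$

Consider the null oracle in which $f$ is replaced by $B$. Its transcript is independent of the codebook. By the chain rule, the KL divergence of the null transcript from the true one is at most $180N\kappa/\sigma^2$ on average.

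For any event, $(\sqrt{\mathbb P_{\rm true}}-\sqrt{\mathbb P_{\rm null}})^2$ is bounded by the squared Hellinger distance, and hence by this divergence. Therefore

$$\mathbb P(X\in\Gamma)\le2\kappa+360N\kappa/\sigma^2 .$$

This is at most $0.4\mu$ when $N\le10^{-4}\sigma^2dS$ and $d$ is large. Lemma 3 proves (b). ∎

### B.4 Values and derivatives

Take $\mu=\frac12$ and $\tau=10^{-5}\mathcal E_0^2$. Define

$$J(x,u)=\tfrac12|x|^2-\log\max\{f,\ (1+\tau/2)B\},\qquad\Omega=\{f<(1+\tau/2)B\}.$$

**Step 1: the codebook stays hidden.** By (6), (7) and Chebyshev's inequality, at each fixed query

$$\mathbb P(\Omega^c)\le\mathbb P(\max_ia_i>\tau)+\mathbb P(f^\flat-B\ge\tau/4)\le33\kappa/\tau .$$

On $\Omega$, the germ of $J$ equals that of the deterministic function $\frac12|x|^2-\log((1+\tau/2)B)$. Couple the algorithm with its run against that function. This gives $\mathbb P(X\in\Gamma)\le\kappa+33N\kappa/\tau$, which is at most $0.2$ when $N\le c\tau dS$.

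**Step 2: the model is accurate.** For $u<1$ write $\nabla'=\sqrt{u/(1-u)}\,\nabla_x$, so that $\nabla'a_i=a_i\zeta_i$. Then

$$\nabla'B=\sum_i\mathbb E[a_i\zeta_i1_{a_i\le\tau}].$$

Testing against a unit vector shows $|\nabla'B|\le\frac12$. In particular, $J$ is locally Lipschitz.

Off $\Omega$ the score is exact almost everywhere. On $\Omega$ we have $\frac12\le f\le\frac54$, and

$$f\,\Big|\frac{\nabla'f}f-\frac{\nabla'B}B\Big|^2\le8|U_1|^2+8|U_2|^2+4(f-B)^2,\tag{8}$$

where

$$U_1=\sum_ia_i\zeta_i1_{a_i\le\tau}-\nabla'B,\qquad U_2=\sum_ia_i\zeta_i1_{a_i>\tau}.$$

For large $d$ we have $\int_{|\zeta|^2>8d}|\zeta|^2d\gamma\le e^{-d}\le d\kappa$, where the last step uses $S\le d$. We now bound the three terms of (8).

*First term.* $U_1$ is a centered sum of independent vectors. Splitting at $|\zeta_i|^2=8d$ and using (7) gives $\mathbb E|U_1|^2\le17d\kappa\tau$.

*Second term.* On $\Omega$ we have $\sum_ia_i\le1$, so $|U_2|^2\le\sum_ia_i|\zeta_i|^21_{\tau<a_i\le1}$. If $\Omega$ holds and $a_i>\tau$, then

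$$f^\flat-\min(a_i,\tau)\le f-a_i<B-\tau/2.$$

The left side is independent of $w_i$. Its mean is at least $B-\kappa\ge B-\tau/4$, and its variance is at most $2\kappa\tau$. So it falls below $B-\tau/2$ with probability at most $32\kappa/\tau$. By (6),

$$\mathbb E[1_\Omega|U_2|^2]\le\frac{32\kappa}{\tau}\cdot\frac{9d\kappa}{\tau}.$$

*Third term.* By (6) and (7), $\mathbb E[1_\Omega(f-B)^2]\le2\kappa\tau+\kappa/\tau$.

For $d\ge d_0(\tau)$, the last two bounds are each at most $d\kappa\tau$. The expectation of (8) on $\Omega$ is then at most $150\,d\kappa\tau\le600\tau/S$, for every $(x,u)$.

Integrate against $\gamma(dx)$ and sum over the grid, using

$$\sum_jh_j\frac{1-u_j}{u_j}=n(e^{S/n}-1)\le2S.$$

This gives $\mathbb E\,\mathcal E^2\le1200\tau$, so $\mathbb P(\mathcal E>\mathcal E_0)\le0.012$. Lemma 3 proves (c). ∎

The same proof applies to any other prescribed weighting of the noise levels that obeys this bound of $2S$.

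## C Drifting targets

### C.1 Proof of Theorem 3

**Upper bound.** Allot exactly $T_0=2mL$ ticks to each step of Algorithm 1, and hold the output of each run until the next run ends.

Consider a step from level $u$ to level $u'$ that starts at tick $s$, and suppose first that its input has law $p^s_u$. Call the step *frozen* if it reads $J_s$ throughout. By (5) and Pinsker's inequality, the frozen output is within $Ce^{-\ell/2}$ of $p^s_{u'}$ in total variation.

Couple the actual and frozen steps through the same proposals, noise and uniform variables. Let

$$\Lambda(y)=\min\Big\{1,\ \max_{s\le t\le s+T_0}|J_t(y,u')-J_s(y,u')|\Big\}.$$

Since $\min(1,|\log z|)\le2|z-1|$, data processing gives

$$\mathbb E_{p^s_{u'}}\Lambda\le2\sum_{t=s}^{s+T_0-1}\|p^{t+1}_{u'}-p^t_{u'}\|_1\le4vT_0 .$$

Put $\bar\Lambda=\Lambda(y)+\Lambda(y_0)$, and work on $G$ and the event of Lemma 2. The frozen average $z=\frac1m\sum_ie^{\mathrm ikR_i}$ has $|z|\ge\frac14$ and $|\arg z|\le1$. If $\bar\Lambda\le\frac18$, the actual average is within $k\bar\Lambda$ of $z$, so its argument differs by at most $8k\bar\Lambda$. As $A$ is 1-Lipschitz, the two acceptance probabilities differ by at most $8\bar\Lambda$. This bound is trivial when $\bar\Lambda>\frac18$.

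Given $(x,y_0)$, the frozen step reaches trial $i$ with probability at most $(1-e^{-2})^{i-1}$, independently of that trial's randomness. Summing over trials and using (3) and (4), the two steps disagree with probability at most $C(vT_0+e^{-\ell})$.

The target itself moves by at most $vT_0$ during the step, and Markov kernels contract total variation. Each step therefore adds at most $C(vT_0+e^{-\ell/2})$ to the error. A complete run ends with error at most $\varepsilon+CvN_{\max}$, and holding its output adds at most $vN_{\max}$.

**Lower bound.** Let $N$ be the larger of $\lfloor d/8\rfloor-1$ and $\lfloor10^{-4}\sigma^2dS\rfloor$, and let $\mu=\min(\frac12,vN)$. Take $p^*$ from B.1 or B.2 accordingly, and give it weight $(\mu-v|t-s|)_+$ at tick $s$.

This target has speed at most $v$, and at most $N$ of the queries up to time $t$ depend on $p^*$. By B.1 or B.3, the error at time $t$ is at least $\mu/2$. ∎

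### C.2 Proof of Theorem 4

An evaluation at $x$ reveals $\langle b_t,x\rangle$. We build an estimate of $b_t$ whose error is large but nearly unbiased, isotropic and Gaussian. That error can then serve as part of the sample's own randomness.

**Step 1: the dither schedule.** Let $j_*=\lceil\log_2d\rceil$. Draw independent $g_1,\dots,g_{2^{j_*}}\sim\gamma$ once and for all. For $0\le j\le j_*$, let $T_j$ be the least power of two that is at least $4(j_*-j+1)^2$.

Since $\frac12+\sum_j1/T_j<1$, we can choose disjoint residue classes modulo $2,T_0,\dots,T_{j_*}$, greedily in increasing order of modulus.

- On the class modulo 2, query the coordinate vectors cyclically.
- On the class modulo $T_j$, called level $j$, query $g_1,\dots,g_{2^j}$ cyclically. For $j\ge1$, order the cycle so that indices $i\le2^{j-1}$ alternate with indices $i>2^{j-1}$.

Every cycle has been completed by time $Cd$. Fix a later time $t$.

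Let $\hat b$ be the vector of latest coordinate readings. The difference $b_t-\hat b$ is a sum of at most $2d$ coordinate projections of increments of $b$, so $|\hat b-b_t|\le2dv$.

Let $b_{j,i}$ be the value of $b$ when level $j$ last queried $g_i$. Then $|b_{j,i}-b_t|\le v2^jT_j$.

**Step 2: telescoping.** Define

$$\theta_i=2^{-j_*}(b_{j_*,i}-\hat b)+\sum_{j<j_*:\ i\le2^j}2^{-j}(b_{j,i}-b_{j+1,i}).$$

These vectors are unknown but deterministic. The numbers $z_i=\langle g_i,\theta_i\rangle$ can be computed from the readings. Let $U=\sum_i|\theta_i|^2$. By Minkowski's inequality,

$$\sqrt U\le Cv\Big(2^{-j_*/2}d+\sum_j2^{j/2}T_j\Big)\le Cv\sqrt d.\tag{9}$$

Let $\bar b_j$ be the average of $b_{j,i}$ over $i\le2^j$, and $\bar b_j'$ the average over $i\le2^{j-1}$. The latest $2^j$ readings at level $j$ form consecutive pairs with one index from each half, so $|\bar b_j-\bar b_j'|\le vT_j$. Summing the definition of $\theta_i$ gives

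$$\hat b+\sum_i\theta_i=\bar b_0+\sum_{j=1}^{j_*}(\bar b_j-\bar b_j').$$

Since $|\bar b_0-b_t|\le vT_0$, it follows that

$$\Big|\hat b+\sum_i\theta_i-b_t\Big|\le v\sum_jT_j\le8v(j_*+1)^3\le Cv\sqrt d.\tag{10}$$

**Step 3: the output.** With a fresh $Z\sim\gamma$, return

$$X_t=\hat b+\sum_iz_ig_i+\sqrt{(1-|z|^2)_+}\;Z .$$

Indices with $\theta_i=0$ contribute nothing and may be dropped. Given $z$, the $g_i$ are independent Gaussians with means $z_i\theta_i/|\theta_i|^2$ and covariances $I-\theta_i\theta_i^\top/|\theta_i|^2$. So when $|z|^2\le\frac12$, the conditional law of $X_t$ is $\mathcal N(\bar x,I-\Sigma)$, where

$$\bar x=\hat b+\sum_i\frac{z_i^2}{|\theta_i|^2}\,\theta_i,\qquad\Sigma=\sum_i\frac{z_i^2}{|\theta_i|^2}\,\theta_i\theta_i^\top,\qquad\operatorname{tr}\Sigma=|z|^2 .$$

Its KL divergence from $\mathcal N(b_t,I)$ is at most $\frac12(|\bar x-b_t|^2+|z|^2)$.

The ratios $z_i^2/|\theta_i|^2$ are independent, with mean 1 and variance 2. Hence $\mathbb E|z|^2=U$, and (10) gives $\mathbb E|\bar x-b_t|^2\le Cv^2d+2U$. Also $\mathbb P(|z|^2>\frac12)\le2U$. Pinsker's inequality, convexity of total variation and (9) prove (a).

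**Step 4: the lower bound.** Let $N=\lfloor d/2\rfloor$, let $w$ be uniform on the sphere of radius $vN$, and set $b_s=(1-|t-s|/N)_+\,w$. At most $N$ readings up to time $t$ depend on $w$.

Let $w^\perp$ be the component of $w$ orthogonal to those queries. By the two facts in B.1, its conditional law given the transcript is symmetric. They also give $|w^\perp|\ge|w|/2\ge vd/5$ with probability at least $1-e^{-c'd}$.

By symmetry, $\langle X_t,w^\perp\rangle\le0$ with conditional probability at least $\frac12$. In that case $|X_t-w|\ge|w^\perp|$. Some $w$ therefore satisfies the first claim of (b). The second claim follows because $\mathcal N(b_t,I)$ puts mass $1-o(1)$ at distance less than $2\sqrt d$ from $b_t$. ∎

### C.3 Proof of Corollary 1

The Langevin state at time $T$ is a measurable function, depending only on $V$ and the starting point, of the path $Y_s=b_ts+\sqrt2\,w_s$ for $s\le T$. Given $Y_T$, this path is a Brownian bridge whose law does not depend on $b_t$. Moreover,

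$$Y_T/\sqrt{2T}\sim\mathcal N\big(b_t\sqrt{T/2},\,I\big).$$

Apply Theorem 4(a) to the rescaled vectors $b_t\sqrt{T/2}$ to generate the endpoint within total variation $Cv\sqrt{dT}$. Then fill in the bridge and solve the equation offline. Neither operation increases total variation or uses a further evaluation. ∎
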